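# Robust Dynamic Staffing with Predictions: A Short Proof via Running Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform hires irrevocably from several shrinking pools of workers while an adversary shows it prediction intervals for a final demand. Feng, Manshadi, Niazadeh, and Neyshabouri (2025) proved that the minimax staffing cost in this game equals the value of a small linear program, and that an online "emulator" of the program's solution attains it.

We give a short, self-contained proof of this theorem, for the same algorithm and under the same hypotheses. The emulator's staffing level is the running maximum of an explicit target. Its feasibility and both of its cost bounds can be read off from this formula. The argument also covers convex costs, hiring wages, and multiple stations. For multiple stations with the utilitarian objective, we replace a four-stage exchange argument by a reduction to one station.

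**Key words:** staffing, online algorithms, sequential predictions, minimax optimality.

## 1. Introduction

In the newsvendor problem (Arrow et al. 1951), one order is placed against an uncertain demand, and both excess and shortage are penalized. When orders can be spread over time and forecasts improve along the way, timing matters too (Song and Zipkin 2012, Wang et al. 2012). Staffing a delivery station is an example. A late hire is better informed, but the worker may no longer be available.

**Robust dynamic staffing & the LP-based emulator.** Feng et al. (2025), henceforth FMNN, model this trade-off without a prior. Each day an adversary reveals an interval of bounded length that approximately contains the demand, and the platform hires from several pools. Their algorithm solves a linear program (LP) once to obtain a hiring plan. It then *emulates* the plan, cutting back on hires when the predictions rule out high demand.

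Their main theorem (Theorem 1) says that this algorithm is minimax optimal among all randomized online algorithms, and that its worst-case cost is the LP value. To our knowledge, theirs is the only existing proof. Most of its work goes into tracking the emulator's daily decisions, with separate arguments for feasibility, overstaffing, and understaffing. This suggests the following question.

> *Is there one formula for the emulator's output that shows both its feasibility and its cost?*

**Our main contributions.** We give such a formula and derive the theorem from it.

> **(Informal) Main Result.** The emulator's staffing level is the running maximum of a target, namely the planned level minus the amount by which the upper bound on demand has dropped. The main theorem of FMNN follows in a few lines.

The whole proof is in Section 3 and uses no lemma of FMNN. It allows any number of pools, approximately consistent and non-nested predictions, and randomized competitors. It holds for every choice that the algorithm leaves open. Section 4, which is not needed for the main theorem, reproves the multi-station and joint-cost theorems of FMNN. We do not treat their separate theorems on re-solving and on releasing workers.

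### 1.1. Summary of our Techniques

**Solving the emulator's recursion.** In cumulative terms, the emulator sets its staffing level to $X_t=\max\{X_{t-1},B_t\}$, where the target $B_t$ does not depend on past hires. Hence $X_t=\max_{k\le t}B_k$. The target never rises faster than the plan, which gives feasibility.

**Measuring the target against the true demand.** The final imbalance is $\max_k(B_k-d)$, where $d$ is the demand. The adversary affects the $k$-th term only through the gap between $d$ and the current upper bound on $d$. This gap lies in a known interval. Substituting the two ends of that interval gives the two types of cost constraint in the LP.

**Averaging an algorithm into a plan.** The idea of the lower bound is due to FMNN: record an algorithm's mean hires while the predictions signal high demand, and let the adversary switch once. Because the cost is a maximum of two linear functions, these mean hires and the algorithm's own guarantee already form a feasible LP solution.

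### 1.2. Comparison & Takeaways

The table shows what each step replaces. Lemma numbers in the middle column refer to FMNN.

| Step | Original proof | This proof |
|---|---|---|
| Hires fit within the plan | Lemma 3: strong induction, going back to the last day on which the hiring rule was not truncated | The one-line bound (4) |
| Overstaffing and understaffing | Lemmas 3 and 4: a second last-day argument using running lower bounds on demand and single-switch endpoints, then a separate calculation for day $T$ | One substitution of (2) into (3) |
| Lower bound | Lemma 2: two auxiliary variables, two cases, Jensen's inequality | Expectations of two linear inequalities |

In particular, the analysis of the emulator needs no special prediction sequences and no distinguished day. Section EC.1 discusses further related work and the origins of the tools we use.

## 2. Preliminaries

We recall the base model of FMNN. Write $[T]=\{1,\dots,T\}$, $[0:T]=\{0,\dots,T\}$, and $z^+=\max\{z,0\}$.

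**Setting & notations.** There are $n$ pools and $T$ hiring days. Pool $i$ has size $s_i\ge0$ and availability rate $\rho_{it}\in[0,1]$ on day $t$. A *staffing profile* $\boldsymbol x$ hires a real amount $x_{it}\ge 0$ from pool $i$ on day $t$. It is *feasible* if it belongs to

$$
\mathcal F=\Big\{\boldsymbol x\ge \boldsymbol 0:\ \sum_{t\in[T]} x_{it}/\rho_{it}\le s_i\ \text{ for all } i\in[n]\Big\},
$$

where $\rho_{it}=0$ forces $x_{it}=0$. This is a bounded polytope, and it is downward closed: $\boldsymbol 0\le\boldsymbol x\le\boldsymbol y\in\mathcal F$ implies $\boldsymbol x\in\mathcal F$.

Capital letters denote cumulative hires. Thus $X_t=\sum_{\tau\le t}\sum_i x_{i\tau}$ with $X_0=0$, and $Y_t$ is defined likewise from $\boldsymbol y$. With unit understaffing cost $c\ge0$ and unit overstaffing cost $C\ge0$, the cost under demand $d$ is

$$
\mathrm{cost}_d[\boldsymbol x]=\max\{c\,(d-X_T),\ C\,(X_T-d)\}. \tag{1}
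$$

**Unknown demand and sequential forecasts.** The platform knows the data above, an initial demand range $[L_0,R_0]\subseteq\mathbb R_+$, and bounds $\varepsilon_t,\Delta_t\ge0$ for $t\in[T]$. Put $\varepsilon_0=0$ and $\Delta_0=R_0-L_0$. Before hiring on day $t$, the platform sees a prediction $\mathcal P_t=[L_t,R_t]$.

**Assumption 1 (Regularity of predictions).** For every $t\in[0:T]$,

$$
L_t-\varepsilon_t\le d\le R_t+\varepsilon_t\qquad\text{and}\qquad 0\le R_t-L_t\le\Delta_t .
$$

We call a pair $(\boldsymbol{\mathcal P},d)$ *valid* if it satisfies Assumption 1.

**Online algorithms and worst-case cost.** A *feasible online algorithm* chooses each day's hires from the predictions seen so far, possibly at random, and always produces a profile in $\mathcal F$.

**Definition 1 (Cost guarantee).** The cost guarantee of an algorithm $\mathrm{ALG}$ is the supremum of $\mathbb E\big[\mathrm{cost}_d[\mathrm{ALG}(\boldsymbol{\mathcal P})]\big]$ over valid pairs $(\boldsymbol{\mathcal P},d)$. The *optimal minimax cost* $\Gamma^*$ is the infimum of the cost guarantees of feasible online algorithms. An algorithm that attains it is *minimax optimal*.

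### 2.1. Discussion on the Model Primitives

These are the hypotheses of Theorem 1 of FMNN. Their model also has miscoverage probabilities $\delta_t$, which they set to zero for that theorem (see their Section 3.2). Their regularity assumption then becomes Assumption 1. Fractional hiring is their fluid model. Neither $\varepsilon_t$ nor $\Delta_t$ is assumed to be monotone.

## 3. Minimax Optimal Algorithm in the Base Model

Section 3.1 records two observations about predictions. Section 3.2 recalls the LP and the algorithm of FMNN and proves their theorem.

### 3.1. Warmup: What the Predictions Reveal

For $t\in[0:T]$, define the current upper bound on demand and its guaranteed accuracy:

$$
U_t=\min_{\tau\in[0:t]}(R_\tau+\varepsilon_\tau),\qquad w_t=\min_{\tau\in[0:t]}(\Delta_\tau+2\varepsilon_\tau).
$$

Both are nonincreasing in $t$, with $U_0=R_0$ and $w_0=R_0-L_0$.

**Observation (i).** For a valid pair, $0\le R_\tau+\varepsilon_\tau-d\le\Delta_\tau+2\varepsilon_\tau$ for every $\tau$. Taking minima over $\tau\le t$ gives

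$$
0\le U_t-d\le w_t. \tag{2}
$$

**Observation (ii).** Let $\boldsymbol{\mathcal H}$ be the *high* sequence $\mathcal H_t=[R_0-\varepsilon_t-\Delta_t,\ R_0-\varepsilon_t]$, so that $\mathcal H_0=[L_0,R_0]$. It satisfies Assumption 1 on day $t$ exactly when $0\le R_0-d\le\Delta_t+2\varepsilon_t$. After day $k$ of this sequence, every demand in $[R_0-w_k,R_0]$ is therefore still possible.

### 3.2. Optimal Staffing via a Running Maximum

In our notation, and with denominators cleared, the program of FMNN is

$$
\begin{aligned}
\min_{\boldsymbol y\in\mathcal F,\ \Gamma\ge0}\quad \Gamma\qquad\text{s.t.}\qquad
C\,(Y_k-R_0+w_k)&\le\Gamma\quad (k\in[T]),\\
c\,(R_0-Y_T)&\le\Gamma .
\end{aligned}
\tag{LP-single-switch}
$$

It is feasible and bounded below, so it has an optimal solution. We call $\boldsymbol y$ a *plan*. The first lemma turns any algorithm into a plan.

**Lemma 1.** *Let $\mathrm{ALG}$ be a feasible online algorithm with cost guarantee $G$, and let $\boldsymbol y=\mathbb E[\mathrm{ALG}(\boldsymbol{\mathcal H})]$. Then $(\boldsymbol y,G)$ is feasible for LP-single-switch.*

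*Proof.* We have $G\ge0$, and $\boldsymbol y\in\mathcal F$ by convexity. The pair $(\boldsymbol{\mathcal H},R_0)$ is valid, so taking expectations in (1) gives $G\ge c\,(R_0-Y_T)$.

Now fix $k\in[T]$ and let $d=R_0-w_k$. Show the algorithm $\mathcal H_1,\dots,\mathcal H_k$, followed by $[d,d]$ on every later day. This input is valid by Observation (ii). The algorithm is online, so its first $k$ days have the same distribution as under $\boldsymbol{\mathcal H}$. Hence $\mathbb E[X_T]\ge\mathbb E[X_k]=Y_k$, and (1) gives $G\ge C\,(Y_k-R_0+w_k)$. ∎

The emulator goes the other way and turns a plan into an algorithm.

> **Procedure 1: Emulator Oracle (FMNN).** The input is a plan $\boldsymbol y\in\mathcal F$. Define the target $B_t=Y_t-R_0+U_t$. On day $t\in[T]$, hire any amounts $x_{it}\in[0,y_{it}]$ with
> $$\sum_{i\in[n]}x_{it}=(B_t-X_{t-1})^+ .$$

**Lemma 2.** *Procedure 1 can be carried out on every day. Its output is feasible and satisfies*

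$$
X_t=\max_{k\in[0:t]}B_k\qquad\text{for all } t\in[0:T]. \tag{3}
$$

*Proof.* The prescribed totals do not depend on how hires are split among pools. They obey $X_0=B_0=0$ and $X_t=\max\{X_{t-1},B_t\}$, which is (3). Since $X_{t-1}\ge B_{t-1}$ and $U_t\le U_{t-1}$,

$$
(B_t-X_{t-1})^+\le(B_t-B_{t-1})^+\le Y_t-Y_{t-1}=\sum_{i\in[n]}y_{it}. \tag{4}
$$

So the required split exists. Finally, $\boldsymbol 0\le\boldsymbol x\le\boldsymbol y$ implies $\boldsymbol x\in\mathcal F$. ∎

> **Algorithm 1: LP-single-switch-Emulator (FMNN).** Compute any optimal solution $(\boldsymbol y,\Gamma)$ of LP-single-switch, and run Procedure 1 with the plan $\boldsymbol y$.

**Theorem 1 (FMNN, Theorem 1).** *Algorithm 1 is minimax optimal, and $\Gamma^*$ equals the optimal value of LP-single-switch.*

#### 3.2.1. Proof of Theorem 1

Let $(\boldsymbol y,\Gamma)$ be the solution used by Algorithm 1. By Lemma 1, no feasible online algorithm has a cost guarantee below $\Gamma$. By Lemma 2, Algorithm 1 is feasible, and on every valid pair

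$$
X_T-d=\max_{k\in[0:T]}\big\{Y_k-R_0+(U_k-d)\big\}.
$$

Substituting (2) gives

$$
Y_T-R_0\ \le\ X_T-d\ \le\ \max_{k\in[0:T]}\{Y_k-R_0+w_k\}. \tag{5}
$$

The term $k=0$ on the right is $-L_0\le0$. The LP constraints therefore give $c\,(d-X_T)\le\Gamma$ and $C\,(X_T-d)\le\Gamma$. By (1), the cost is at most $\Gamma$. ∎

**Remark 1.** The upper bound holds on every run, and the lower bound uses inputs fixed in advance. So the theorem holds against both adaptive and oblivious adversaries. With a fixed splitting rule, such as hiring in proportion to $y_{it}$, the algorithm is deterministic. It solves one LP with $nT+1$ variables and then uses $O(n)$ arithmetic operations per day.

## 4. Minimax Optimal Algorithms in Extension Models

The same argument handles two extensions studied by FMNN. The proofs are in Section EC.2.

### 4.1. Workforce Planning for Multiple Stations

**The multi-station environment.** There are $m$ stations with common unit costs $c,C>0$. Station $j$ has its own demand $d_j$, initial range, error bounds, and predictions, which satisfy Assumption 1. It receives a profile $\boldsymbol x^j\ge\boldsymbol 0$, and feasibility means $\sum_j\boldsymbol x^j\in\mathcal F$. The station costs are combined by a function $\Psi$, which is their maximum (*egalitarian*) or their sum (*utilitarian*).

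Let $\mathbf R,\mathbf w_k,\mathbf Y_k\in\mathbb R^m$ list the stations' values of $R_0,w_k,Y_k$. Inequalities between vectors are coordinatewise, and $\sigma(\mathbf v)=\sum_jv_j$. The program of FMNN has variables $\boldsymbol y^1,\dots,\boldsymbol y^m\ge\boldsymbol 0$ and $\boldsymbol\Gamma\in\mathbb R^m_+$:

$$
\begin{aligned}
\min\ \Psi(\boldsymbol\Gamma)\qquad\text{s.t.}\qquad
&\textstyle\sum_j\boldsymbol y^j\in\mathcal F,\\
&\mathbf Y_k\le\mathbf R-\mathbf w_k+\boldsymbol\Gamma/C\quad(k\in[T]),\\
&\mathbf Y_T\ge\mathbf R-\boldsymbol\Gamma/c .
\end{aligned}
\tag{LP-multi-station}
$$

**Reduction to one station.** For the utilitarian lower bound, FMNN modify an optimal solution of an auxiliary program in four stages of exchanges. We split a single plan instead. Let the *pooled LP* be LP-single-switch with $R_0$ and $w_k$ replaced by $\sigma(\mathbf R)$ and $\sigma(\mathbf w_k)$.

**Lemma 3.** *If $(\boldsymbol y,G)$ is feasible for the pooled LP, then LP-multi-station has a feasible solution with $\sum_j\boldsymbol y^j=\boldsymbol y$ and $\sigma(\boldsymbol\Gamma)=G$.*

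**Theorem 2.** *For either objective, it is minimax optimal to solve LP-multi-station and run Procedure 1 with the plan $\boldsymbol y^j$ at each station $j$. The optimal minimax cost is the value of that program. For the utilitarian objective, it also equals the value of the pooled LP.*

For perfectly consistent predictions, the first two assertions are Theorem 3 of FMNN. The last assertion is not stated there.

### 4.2. Workforce Planning with Convex Costs and Wages

Return to one station. Let $c(\cdot),C(\cdot):\mathbb R_+\to\mathbb R_+$ be convex, nondecreasing, and zero at zero. Given wages $p_{it}\ge0$, put $P_k(\boldsymbol x)=\sum_{t\le k}\sum_ip_{it}x_{it}$. The cost is now

$$
c\big((d-X_T)^+\big)+C\big((X_T-d)^+\big)+P_T(\boldsymbol x).
$$

Define the continuous convex function

$$
\Phi(\boldsymbol y)=\max\Big\{c\big((R_0-Y_T)^+\big)+P_T(\boldsymbol y),\ \ \max_{k\in[T]}\big[C\big((Y_k-R_0+w_k)^+\big)+P_k(\boldsymbol y)\big]\Big\}.
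$$

**Theorem 3.** *Running Procedure 1 with a minimizer of $\Phi$ over $\mathcal F$ is minimax optimal, and the optimal minimax cost is $\min_{\mathcal F}\Phi$.*

For linear costs and perfectly consistent predictions, this is the joint-cost theorem in Section EC.4 of FMNN.

## 5. Conclusion & Future Directions

The emulator of FMNN hires up to a target, so its staffing level is a running maximum. This formula shows that the emulator stays within its plan, and that the LP constraints bound its cost on every input.

**Future research.** If workers can be released at a fee, the staffing level is no longer monotone and (3) does not describe it. FMNN handle that model with a configuration LP whose size is exponential in the number of fee changes. We leave open whether a comparable closed form exists there, and whether it would give a smaller program.

## EC.1. Further Related Work

*Robust dynamic staffing.* The model, the linear programs, the emulator, and the single-switch adversary are due to FMNN. So is the outline of matching an LP lower bound by emulation. Their cost analysis already uses two consequences of (3): the staffing level equals the target on the last hiring day, and it is at least the target on day $T$. Our simplification comes from the closed form itself, the bound (4), and the direct comparison with $d$.

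*Ordering with refining prediction intervals.* The closest other work is Chen et al. (2025). They characterize feasibility in minimax decision processes with a scalar controlled state and action bounds set by the environment. This gives closed forms for regret and competitive ratio in an ordering problem with daily capacities. Here the capacity of each pool depends on earlier hires, so their result does not directly give Theorem 1. Once a plan is fixed, however, $B_t$ resembles their "future-imposed" lower bound. It is the least level from which the remaining planned hires can bring the shortage against demand $U_t$ down to $R_0-Y_T$.

*Running maxima and comonotonicity.* Solving a recursion by a running maximum is classical. The surplus $X_t-B_t$ follows the recursion of Lindley (1952), and (3) is a discrete form of the reflection map of Skorokhod (1961). In irreversible investment, optimal capacity is likewise the running maximum of a base capacity (Riedel and Su 2011). The proof of Lemma 3 splits a total along a monotone path, a standard device for comonotonic risks (Dhaene et al. 2002). We borrow these ideas but rely on no theorem from these papers.

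## EC.2. Missing Proofs

The derivation of (5) did not use optimality of the plan, so (5) holds for every $\boldsymbol y\in\mathcal F$.

### EC.2.1. Proof of Lemma 3

Call a finite nonempty subset of $\mathbb R^m$ a *chain* if any two of its points are comparable coordinatewise. Every chain lies on a nondecreasing path $\gamma:\mathbb R\to\mathbb R^m$ with $\sigma(\gamma(u))=u$ for all $u$. To build one, join consecutive points by segments, continue at both ends parallel to $(1,\dots,1)$, and parametrize by $\sigma$. Each point $\mathbf v$ of the chain then satisfies $\gamma(\sigma(\mathbf v))=\mathbf v$.

**Splitting the cost.** Let $\kappa=1/c+1/C$. Since $\mathbf w_1\le\mathbf R$ and $1/\kappa\le c$, we have the chain

$$
\mathbf 0\le\mathbf w_T/\kappa\le\dots\le\mathbf w_1/\kappa\le c\,\mathbf R .
$$

Take a path through it, and let $\boldsymbol\Gamma$ be the point on the path with $\sigma(\boldsymbol\Gamma)=G$. Then $\boldsymbol\Gamma\ge\mathbf 0$, and $\boldsymbol\Gamma$ is comparable with every point of the chain.

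**Splitting the plan.** Put $\mathbf a_k=\mathbf R-\mathbf w_k+\boldsymbol\Gamma/C$ and $\mathbf b=\mathbf R-\boldsymbol\Gamma/c$. Then $\mathbf 0\le\mathbf a_1\le\dots\le\mathbf a_T$. The identities

$$
\mathbf a_k-\mathbf b=\kappa\,(\boldsymbol\Gamma-\mathbf w_k/\kappa),\qquad \mathbf b=(c\,\mathbf R-\boldsymbol\Gamma)/c
$$

show that $\mathbf b$ is comparable with every $\mathbf a_k$ and with $\mathbf 0$. So $\{\mathbf 0,\mathbf a_1,\dots,\mathbf a_T,\mathbf b\}$ is a chain.

Take a path $\gamma$ through this chain and set $\mathbf Y_k=\gamma(Y_k)$. These vectors are nondecreasing in $k$, and $\mathbf Y_0=\mathbf 0$. The pooled constraints read $Y_k\le\sigma(\mathbf a_k)$ and $Y_T\ge\sigma(\mathbf b)$. Applying $\gamma$ gives $\mathbf Y_k\le\mathbf a_k$ and $\mathbf Y_T\ge\mathbf b$, as required.

It remains to realize these cumulative levels. Writing $Y^j_t$ for coordinate $j$ of $\mathbf Y_t$, set

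$$
y^j_{it}=y_{it}\,\frac{Y^j_t-Y^j_{t-1}}{Y_t-Y_{t-1}},
$$

with $y^j_{it}=0$ if the denominator vanishes. These numbers are nonnegative. They sum to $y_{it}$ over $j$, and to $Y^j_t-Y^j_{t-1}$ over $i$. ∎

### EC.2.2. Proof of Theorem 2

**Upper bound.** By Lemma 2, $\boldsymbol 0\le\boldsymbol x^j\le\boldsymbol y^j$ for each $j$, so the joint profile is feasible. By (5), the cost at station $j$ is at most $\Gamma_j$. The combined cost is therefore at most $\Psi(\boldsymbol\Gamma)$.

**Lower bound.** Take a feasible online algorithm with guarantee $G$. Let $\boldsymbol y^j$ be its mean profile at station $j$ when every station receives its high sequence. Then $\sum_j\boldsymbol y^j\in\mathcal F$. Apply the inputs in the proof of Lemma 1 at all stations at once, with a common day $k$.

- The egalitarian cost is at least the cost at each station. So the profiles $\boldsymbol y^j$, with $\boldsymbol\Gamma=(G,\dots,G)$, are feasible for LP-multi-station.
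- The utilitarian cost is at least $c\sum_j(d_j-X^j_T)$ and at least $C\sum_j(X^j_T-d_j)$. So $(\sum_j\boldsymbol y^j,G)$ is feasible for the pooled LP, and Lemma 3 applies.

In both cases LP-multi-station has a feasible solution of value $G$.

Finally, summing the constraints over stations turns a feasible solution of the utilitarian program into a pooled solution of the same value. Lemma 3 gives the converse, so the two optimal values agree. ∎

### EC.2.3. Proof of Theorem 3

**Lower bound.** Take a feasible online algorithm with guarantee $G$, and let $\boldsymbol y=\mathbb E[\mathrm{ALG}(\boldsymbol{\mathcal H})]\in\mathcal F$. On $(\boldsymbol{\mathcal H},R_0)$ it pays at least $c((R_0-X_T)^+)+P_T(\boldsymbol x)$. On the input of Lemma 1 that switches after day $k$, it pays at least $C((X_k-R_0+w_k)^+)+P_k(\boldsymbol x)$, which depends only on the first $k$ days. Both expressions are convex in $\boldsymbol x$, so Jensen's inequality gives $G\ge\Phi(\boldsymbol y)$.

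**Upper bound.** Run Procedure 1 with any plan $\boldsymbol y\in\mathcal F$. If $X_T\le d$, then (5) and $\boldsymbol x\le\boldsymbol y$ bound the cost by the first term of $\Phi(\boldsymbol y)$.

Otherwise, use (3) to choose $k$ with $B_k=X_T$. Here $k\ge1$, because $X_T>d\ge0=B_0$. Since $X_k\ge B_k=X_T$, nobody is hired after day $k$, so $P_T(\boldsymbol x)\le P_k(\boldsymbol y)$. By (2), $X_T-d=B_k-d\le Y_k-R_0+w_k$. The cost is again at most $\Phi(\boldsymbol y)$. Taking $\boldsymbol y$ to minimize $\Phi$ matches the lower bound. ∎
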